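# Sequential Gradient Screening for Exact Change-Point Analysis in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized likelihood segmentation of $T$ observations is computed by dynamic programming. When changes are few, the Pruned Exact Linear Time (PELT) method fits the model to order $T^2$ segments, which takes cubic time for a generalized linear model. Sequential gradient methods make each fit cheaper, but they give up exactness and remain quadratic. This paper uses running gradient sums to certify that a candidate change-point can be ignored for a while. Given exact segment costs, the resulting algorithm returns an exact minimizer on every data set. For smooth convex losses and independent noisy observations, it needs only $O(T\log^7T)$ segment costs with high probability. Nothing is assumed about the number, spacing or size of the changes, and the model may be misspecified. For linear, logistic and Poisson regression with a fixed number of covariates, the total time to reach any inverse-polynomial precision is $T(\log T)^{O(1)}$.

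## 1 Introduction

Change-point analysis divides an ordered sample into segments, each described by its own parameter. The subject began in quality control (Page, 1954) and is now routine in genomics, economics and signal processing. Truong et al. (2020) review the offline problem, which is the one studied here.

A standard estimator minimizes the sum of the fitted segment costs plus a penalty for each segment. Dynamic programming finds it from the costs of all segments (Auger and Lawrence, 1989; Bai and Perron, 2003; Jackson et al., 2005). PELT (Killick et al., 2012) needs only linearly many costs in expectation when the number of changes grows linearly with $T$, but it saves little when changes are rare. In logistic or Poisson regression each cost is itself an optimization problem, so the total time can be of order $T^3$.

Zhang and Dawn (2022) addressed this difficulty with a sequential method (SE), which replaces each fit by one gradient or quasi-Newton step. It is implemented in the package fastcpd (Li and Zhang, 2024). SE prunes as PELT does, so it can still require $T^2$ updates, and its output need not be the penalized estimator. This leaves open whether that estimator can itself be computed in near-linear time for such models. We show that it can.

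1. We propose sequential screening (SeS). A candidate that trails other candidates of similar age is set aside until a running gradient sum shows that it might have caught up. SeS never loses an optimal candidate, whatever the data (Theorem 4.1).

2. For independent data and smooth convex losses, we prove that SeS with the BIC penalty uses $O(T\log^7T)$ segment costs (Theorem 4.2). Every observation may have a different distribution, the responses may be discrete, and the power of the logarithm does not depend on the dimension $d$.

3. For generalized linear models, we obtain these costs from sequentially accumulated Taylor coefficients. The total time is $T(\log T)^{d+O(1)}$ (Theorem 4.3).

| | Dynamic programming | PELT | SE | SeS |
|---|---|---|---|---|
| Segment costs or updates | $T^2$ | up to $T^2$ | up to $T^2$ | $T\log^7T$ |
| Keeps every optimal candidate | yes | yes | not guaranteed | yes |

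*Table 1: Orders of magnitude for the BIC penalty under the assumptions of Section 4. The entry for SeS holds with high probability.*

The closest exact methods use functional or dual pruning (Rigaill, 2010; Maidstone et al., 2017; Runge et al., 2025; *Papillon*, 2026). They are fast in practice and rely on scalar parameters or sufficient statistics. For a single change in an exponential family, Romano et al. (2023) and Pishchagina et al. (2025) bound the number of candidates through the convex hull of a random walk, with a logarithmic power that grows with $d$. Logistic and Poisson regression have no such finite summary of a segment. Other methods gain speed by changing the estimator, through binary segmentation (Fryzlewicz, 2014), greedy merging (Acharya et al., 2016) or the reuse of fitted models (Qian et al., 2023). We know of no published near-linear bound for exact penalized segmentation of generalized linear models that allows arbitrary changes.

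Several ideas below are borrowed. The division into well-separated blocks comes from the fast multipole method (Greengard and Rokhlin, 1987). Refining candidate lists by halving resembles the search for row minima of a monotone matrix (Aggarwal et al., 1987), although our matrix is not monotone. Grill et al. (2018) used the scarcity of near-optimal points to optimize a Brownian path, and Beier and Vöcking (2006) used noise to separate competing solutions of discrete problems. Our main technical result, Lemma 6.3, proves such scarcity for the value function of the segmentation problem.

Section 2 reviews dynamic programming, Section 3 presents the algorithm, and Section 4 states the results. Section 5 concludes. Proofs are in the Appendix.

## 2 Dynamic Programming and Pruning

### 2.1 Dynamic programming

Let $z_1,\dots,z_T$ be the data, with $T\ge4$. Let $\Theta\subset\mathbb R^d$ be compact and convex, and write $l_i(\theta)=l(z_i,\theta)$ for the loss of the $i$th observation. Define

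$$L_{s,t}(\theta)=\sum_{i=s+1}^t l_i(\theta),\qquad C(s,t)=\min_{\theta\in\Theta}L_{s,t}(\theta),$$

and let $\tilde\theta_{s,t}$ be any minimizer. We also write $L_I=\sum_{i\in I}l_i$ for an interval $I$. Given $\beta\ge1$, the problem is

$$\min_{k,\ 0=\tau_0<\dots<\tau_{k+1}=T}\ \sum_{j=0}^k\{C(\tau_j,\tau_{j+1})+\beta\}.\tag{1}$$

The BIC corresponds to $\beta=(d+1)\log(T)/2$. The optimal value $F(t)$ for the first $t$ observations satisfies $F(0)=0$ and

$$F(t)=\min_{0\le s<t}V_t(s),\qquad V_t(s)=F(s)+C(s,t)+\beta.\tag{2}$$

### 2.2 Pruning

For $s<p<t$ we have $V_t(s)\ge V_p(s)+C(p,t)$ and $F(t)\le F(p)+C(p,t)+\beta$. Therefore

$$V_p(s)-F(p)\le V_t(s)-F(t)+\beta.\tag{3}$$

PELT accordingly deletes $s$ once $V_p(s)>F(p)+\beta$. If no initial segment is worth splitting, this never happens, because $C(0,s)+C(s,p)\le C(0,p)$.

The recursion contains more information. Take $s\le u<v\le t$ and cut the last segment at $u$ and $v$. Refit the middle piece and keep $\tilde\theta_{s,t}$ on the other two. This adds at most two penalties and cannot give a value below $F(t)$, so

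$$L_{u,v}(\tilde\theta_{s,t})-C(u,v)\le V_t(s)-F(t)+2\beta.\tag{4}$$

Thus the fit of a competitive candidate is nearly optimal on every subinterval of its segment.

**Remark 2.1.** Theorem 4.1 in the arXiv version of Zhang and Dawn (2022) states that their averaged iterate has excess average loss $O(\log n/n)$ on a segment of length $n$ containing a change. This does not hold as stated. Take $\Theta=[0,1]$ and $l(z,\theta)=(z-\theta)^2/2$, with $\xi=n/2$ zeros followed by $\xi$ ones. Started at zero, their iterates satisfy

$$1-\hat\theta_t=\frac{(\xi-1)(\xi-2)}{(t-1)(t-2)},\qquad t>\xi.$$

The average tends to $1/4$, the minimizer is $1/2$, and the excess tends to $1/32$. We will use local approximations only where (4) justifies them.

## 3 Methodology

### 3.1 Sequential screening

Suppose that we know a constant $K$ and matrices $H(z)$ such that

$$0\preceq H(z)\preceq\nabla^2l(z,\theta)\preceq KI\qquad\text{for all }\theta\in\Theta.\tag{5}$$

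We first give a heuristic account, ignoring logarithms. By (4), competitive candidates that are about $n$ steps old have fits within $n^{-1/2}$ of each other. Over the next $w$ observations, the difference between their values changes by at most this distance times a gradient sum of size $w^{1/2}$. A candidate that trails by more than $(w/n)^{1/2}$ can therefore be ignored for $w$ steps.

If $s\mapsto V_t(s)$ is as rough as a random walk, only about $w$ candidates are this close to the best. Revisiting $w$ candidates every $w$ steps costs $O(1)$ per observation. The algorithm does this for all powers of two $n$ and $w$.

**Tiles.** For $n\in\{1,2,4,\dots\}$ and $2\le j\le T/n$, the *tile* $(n,j)$ consists of a set $A$ of candidates, a set $B$ of end points, and a block $G$ of observations between them:

$$A=[(j-3)n,(j-1)n)\cap[0,T],\qquad G=((j-1)n,jn],\qquad B=[jn,(j+1)n)\cap[0,T].$$

These are intervals of integers. Every pair $(s,t)$ with $s\le t-2$ belongs to $A\times B$ for some tile. Indeed, at the largest $n$ with $\lfloor t/n\rfloor-\lfloor s/n\rfloor\ge2$, this difference is at most three.

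Each tile has an *anchor* $\theta_G\in\Theta$, which is any point with $L_G(\theta_G)\le\min_\Theta L_G+\beta$. Let $\lambda_G$ be the smallest eigenvalue of $\sum_{i\in G}H(z_i)$, and set

$$\varrho=\min\left\{\operatorname{diam}\Theta,\ 5\sqrt{\beta/\lambda_G}\right\}.$$

**Cost evaluations.** Fix a tolerance $0\le\eta\le1/T$. The algorithm may use any values $\widehat C$ such that

$$\widehat C(s,t)\ge C(s,t)-\eta/T\ \text{ always},\qquad \widehat C(s,t)\le C(s,t)+\eta/T\ \text{ if }V_t(s)\le F(t)+3\beta.\tag{6}$$

Exact costs satisfy (6) with $\eta=0$. We write $\widehat V_t(s)=\widehat F(s)+\widehat C(s,t)+\beta$, where $\widehat F$ is computed below.

**Margins.** Let $w(t)$ be the largest power of two dividing $t$. For $t\in B$, put $D(t)=[t,t+w(t))\cap B$. The candidate list formed at time $t$ will be valid for all end points in $D(t)$.

If $t\ne jn$, its *parent* is $p=t-w(t)$. The parent lies in $B$, and $D(t)\subset D(p)$. Define the margin

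$$\delta_{n,t}=2\varrho\max_{t'\in D(t)}\|\nabla L_{p,t'}(\theta_G)\|+K\varrho^2w(t)+2\eta.\tag{7}$$

**Algorithm 1 (Sequential screening).**

- Set $\widehat F(0)=0$ and $r(0)=0$.
- For $t=1,\dots,T$:
  1. For each power of two $n\le t/2$, take the tile $(n,\lfloor t/n\rfloor)$. If $n$ divides $t$, set $S_{n,t}=A$. Otherwise let $p=t-w(t)$. Set $S_{n,t}=\emptyset$ if $S_{n,p}=\emptyset$, or if
  $$\text{(a)}\ \ m_{n,p}>\widehat F(p)+3\beta/2\qquad\text{or}\qquad\text{(b)}\ \ m_{n,p}>m'_{n,p}+\delta_{n,t}.$$
  In the remaining case, set
  $$S_{n,t}=\{s\in S_{n,p}:\widehat V_p(s)\le m_{n,p}+\delta_{n,t}\}.$$
  2. For each nonempty $S_{n,t}$, compute
  $$m_{n,t}=\min_{s\in S_{n,t}}\widehat V_t(s),\qquad m'_{n,t}=\min_{s\in S_{n,t}}\widehat V_t(r(s)),$$
  and store the individual values.
  3. Put $R_t=\{t-1\}\cup\bigcup_nS_{n,t}$. Set $\widehat F(t)=\min_{s\in R_t}\widehat V_t(s)$, and let $r(t)$ be a minimizer.
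- Output the positive terms of $r(T),r(r(T)),\dots$.

**Remark 3.1.** Test (a) is the PELT rule applied to a whole list. Test (b) compares each candidate with the change-point that precedes it. This second test disposes of stretches without a change, on which PELT prunes nothing.

### 3.2 Generalized linear models

For a generalized linear model with canonical link, $z=(x,y)$ and

$$l(z,\theta)=b(x^\top\theta)-yx^\top\theta,\qquad\nabla^2l(z,\theta)=b''(x^\top\theta)xx^\top.$$

Linear, logistic and Poisson regression have $b(u)=u^2/2$, $\log(1+e^u)$ and $e^u$, respectively. For bounded covariates we take $H(z)=v_0xx^\top$, where $v_0$ is the minimum of $b''$ over the range of $x^\top\theta$.

A long segment need not be read again to evaluate its cost. By (4), the fits that matter in (6) lie within $\varrho$ of the anchor. We therefore expand each loss around the anchor and accumulate the Taylor coefficients. The difference of two accumulated sums gives a polynomial approximation to $L_{s,t}$. Degree two amounts to a Newton step from the anchor, and higher degrees give the precision required by (6).

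## 4 Complexity Analysis

Correctness requires no probability model.

**Theorem 4.1.** Suppose that (5) and (6) hold. For every data sequence and every $t$, the set $R_t$ contains all minimizers of $V_t$. The output of Algorithm 1 has penalized cost at most $F(T)+2\eta$. In particular, it solves (1) exactly when $\eta=0$. The algorithm never uses more than $O(T^2)$ cost evaluations.

For the running time we make the following assumptions, with one constant $K\ge2$.

- **A1.** The observations are independent and their losses are integrable. Moreover, $d\le K$ and $\sup_{\theta\in\Theta}\|\theta\|\le K$.
- **A2.** Condition (5) holds, $\nabla^2l(z,\cdot)$ is $K$-Lipschitz, and $E\exp\{\sup_\Theta\|\nabla l_i\|/K\}\le2$ for all $i$.
- **A3.** $EH(z_i)\succeq I/K$ for all $i$.
- **A4.** For every interval $I$, the minimizer of $EL_I$ over $\Theta$ is at distance at least $1/K$ from the boundary.
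- **A5.** For all $i$ and all $\theta,\vartheta\in\Theta$,
$$P\{l_i(\vartheta)\le l_i(\theta)-\|\vartheta-\theta\|/K\}\ge1/K.$$

Assumption A5 says that the data are noisy: a single observation can favor either of two parameter values. Put $\ell=\max\{\beta,\log T\}$.

**Theorem 4.2.** Under A1–A5 and (6), with probability at least $1-2T^{-2}$, Algorithm 1 uses at most

$$K^{O(1)}\,T\ell^7$$

cost evaluations, where the exponent of $K$ is an absolute constant. The same bound holds in expectation.

To bound the total time, we count real arithmetic operations and elementary functions, and charge $O(d^3)$ for an eigenvalue problem. We add one assumption.

- **A6.** $\Theta$ is a ball, and $\|\nabla^kl(z,\theta)\|\le k!K^k$ in operator norm for all $k\ge2$ and $\theta\in\Theta$. Each partial derivative of order $k\ge0$ can be computed in time polynomial in $d$ and $k$.

**Theorem 4.3.** Assume A1–A6 and fix $\nu\ge1$. Algorithm 1 can be implemented so that, with probability at least $1-2T^{-2}$, it solves (1) to additive error $2T^{-\nu}$ in time

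$$T(K\ell)^{O(1)}\exp\left\{O\left(\sqrt{\log T\,\log(d+1)}\right)\right\}.$$

The implied constants depend only on $\nu$, so this is $T^{1+o(1)}$ whenever $K\ell=T^{o(1)}$. For fixed $K$, the time can be reduced to $T\ell^{O(1)}(\log T)^d$. For quadratic losses, it can be reduced to $T(K\ell)^{O(1)}$.

**Remark 4.1.** The assumptions hold for the three models of Section 3.2, with $K$ independent of $T$, in the following setting. The pairs $(x_i,y_i)$ are independent, $\|x_i\|\le R$ and $Ex_ix_i^\top\succeq\lambda I$. Given $x_i$, the response is Gaussian with a fixed positive variance, Bernoulli or Poisson. Its mean $\mu_i(x_i)$ is an *arbitrary* function of $i$ and $x_i$, with values in a fixed compact subset of the range of $b'$. Finally, $\Theta$ is a sufficiently large ball around zero.

Assumptions A1–A3 are immediate, and A6 follows from Cauchy's estimates. For A4, note that $b(u)-\mu u\ge c|u|-c'$ uniformly over the allowed means, and that $E|x_i^\top\theta|\ge\lambda\|\theta\|/R$. All the minimizers therefore lie in one fixed ball.

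For A5, the mean value theorem gives

$$l_i(\vartheta)-l_i(\theta)=\{b'(u)-y_i\}\,x_i^\top(\vartheta-\theta),$$

where $u$ is bounded and does not depend on $y_i$. With probability at least $\lambda/(2R^2)$, the second factor has absolute value at least $\sqrt{\lambda/2}\,\|\vartheta-\theta\|$. Given $x_i$, the first factor exceeds some constant $c''>0$, and falls below $-c''$, each with probability bounded away from zero.

**Remark 4.2.** No assumption relates the law of $z_i$ to that of $z_{i+1}$. The theorems thus cover sequences with no change, changes near the detection threshold, many short segments, and gradual drift. They also apply when the penalty is too small for consistency.

## 5 Concluding Remarks

For regular convex models and noisy data, the penalized estimator can be computed in near-linear time however the changes are arranged. The guarantee is asymptotic. We have not optimized the power of the logarithm or run numerical experiments.

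Three cases remain open. Our resampling argument uses independence, so it does not cover autoregressive models. Assumption A5 excludes deterministic covariates when $d>1$, although Theorem 4.1 applies to both of these settings. Finally, the Lasso cost of Zhang and Dawn (2022) is outside our framework, because its penalty is nonsmooth and is not additive over observations.

## References

Acharya, J., Diakonikolas, I., Li, J. and Schmidt, L. (2016). Fast algorithms for segmented regression. *ICML*.

Aggarwal, A., Klawe, M., Moran, S., Shor, P. and Wilber, R. (1987). Geometric applications of a matrix-searching algorithm. *Algorithmica* 2.

Auger, I. and Lawrence, C. (1989). Algorithms for the optimal identification of segment neighborhoods. *Bull. Math. Biol.* 51.

Bai, J. and Perron, P. (2003). Computation and analysis of multiple structural change models. *J. Appl. Econometrics* 18.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.

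Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. *Ann. Statist.* 42.

Greengard, L. and Rokhlin, V. (1987). A fast algorithm for particle simulations. *J. Comput. Phys.* 73.

Grill, J.-B., Valko, M. and Munos, R. (2018). Optimistic optimization of a Brownian. *NeurIPS*.

Jackson, B. et al. (2005). An algorithm for optimal partitioning of data on an interval. *IEEE Signal Process. Lett.* 12.

Killick, R., Fearnhead, P. and Eckley, I. (2012). Optimal detection of changepoints with a linear computational cost. *J. Amer. Statist. Assoc.* 107.

Li, X. and Zhang, X. (2024). fastcpd: Fast change point detection in R. arXiv:2404.05933.

Maidstone, R., Hocking, T., Rigaill, G. and Fearnhead, P. (2017). On optimal multiple changepoint algorithms for large data. *Stat. Comput.* 27.

Page, E. (1954). Continuous inspection schemes. *Biometrika* 41.

*Papillon: pruning dynamic programming for univariate changepoint detection by comparing means* (2026). arXiv:2612.34762.

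Pishchagina, L., Romano, G., Fearnhead, P., Runge, V. and Rigaill, G. (2025). Online multivariate changepoint detection: leveraging links with computational geometry. *J. R. Stat. Soc. B*.

Qian, C., Wang, G. and Zou, C. (2023). Reliever: Relieving the burden of costly model fits for changepoint detection. arXiv:2307.01150.

Rigaill, G. (2010). Pruned dynamic programming for optimal multiple change-point detection. arXiv:1004.0887.

Romano, G., Eckley, I., Fearnhead, P. and Rigaill, G. (2023). Fast online changepoint detection via functional pruning CUSUM statistics. *J. Mach. Learn. Res.* 24.

Runge, V., Truong, C. and Querné, S. (2025). DUST: A duality-based pruning method for exact multiple change-point detection. arXiv preprint.

Truong, C., Oudre, L. and Vayatis, N. (2020). Selective review of offline change point detection methods. *Signal Process.* 167.

Zhang, X. and Dawn, T. (2022). Sequential gradient descent and quasi-Newton's method for change-point analysis. arXiv:2210.12235.

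## 6 Appendix

When a tile $(n,j)$ is fixed, we drop the subscript $n$ and write $M(t)=\min_{s\in A}V_t(s)$ for $t\in B$. The notation $x\lesssim y$ means $x\le K^{O(1)}y$ with an absolute exponent. Each named constant $c_i$ satisfies $c_i\lesssim1$ and $1/c_i\lesssim1$.

### 6.1 Proof of Theorem 4.1

Fix a tile. Let $s<(j-1)n$ and $t\in B$ satisfy $V_t(s)\le F(t)+3\beta$. By (4), $L_G(\tilde\theta_{s,t})\le\min_\Theta L_G+5\beta$. Since $L_G$ is $\lambda_G$-strongly convex and $\sqrt{10}+\sqrt2<5$,

$$\|\tilde\theta_{s,t}-\theta_G\|\le\varrho.\tag{8}$$

**Lemma 6.1.** Let $p<t'$ belong to $B$, and let $s,u<(j-1)n$. Suppose that

$$V_{t'}(s)\le\min\{V_{t'}(u),F(t')+2\beta\},\qquad V_p(u)\le F(p)+2\beta.$$

Then

$$V_p(s)-V_p(u)\le2\varrho\|\nabla L_{p,t'}(\theta_G)\|+K\varrho^2(t'-p)/2.$$

*Proof.* We have

$$V_p(s)+L_{p,t'}(\tilde\theta_{s,t'})\le V_{t'}(s)\le V_{t'}(u)\le V_p(u)+L_{p,t'}(\tilde\theta_{u,p}).$$

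Both fits satisfy (8). Expand $L_{p,t'}$ at $\theta_G$, using convexity for the first fit and the upper bound in (5) for the second. ∎

We prove three statements by induction on $t$. The first two concern every tile with $t\in B$ and every $t'\in D(t)$.

- (I1) If $S_t\ne\emptyset$ and $M(t')\le F(t')+2\beta$, then $S_t$ contains every minimizer of $V_{t'}$ over $A$.
- (I2) If $S_t=\emptyset$, then $M(t')>F(t')$.
- (I3) $|\widehat F(t)-F(t)|\le t\eta/T$.

By (6) and (I3) at earlier times, for $s<p\le t$,

$$\widehat V_p(s)\ge V_p(s)-p\eta/T,\qquad\widehat V_p(s)\le V_p(s)+p\eta/T\ \text{ if }V_p(s)\le F(p)+3\beta.\tag{9}$$

If $t=jn$, then $S_t=A$, and (I1) and (I2) are trivial. Otherwise let $p$ be the parent of $t$. If $S_p=\emptyset$, then (I2) is inherited from $p$.

Suppose that $S_p\ne\emptyset$. By (I1) at $p$ and (9), either $M(p)>F(p)+2\beta$ or $|m_p-M(p)|\le\eta$. Recall that $\eta\le\beta/4$. If test (a) holds, both alternatives give $M(p)>F(p)+\beta$, and (I2) follows from (3).

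If test (a) fails, then (9) shows that every $u$ with $\widehat V_p(u)\le m_p$ has $V_p(u)\le F(p)+2\beta$. In particular,

$$M(p)\le F(p)+2\beta,\qquad|m_p-M(p)|\le\eta.\tag{10}$$

There are now two cases.

*Test (b) holds.* Let $u$ be a predecessor with $\widehat V_p(u)=m'_p<m_p$. If some $s\in A$ had $V_{t'}(s)=F(t')$, Lemma 6.1 and (7) would give

$$m_p\le V_p(s)+\eta\le V_p(u)+\delta_t-\eta\le m'_p+\delta_t.$$

This contradicts (b), so (I2) holds.

*Test (b) fails.* Let $u\in S_p$ attain $m_p$, so that $u\in S_t$. Let $s$ be a minimizer as in (I1). Then $s\in S_p$ by induction, and $V_p(s)\le F(p)+3\beta$ by (3). Lemma 6.1 and (9) give

$$\widehat V_p(s)\le V_p(s)+\eta\le V_p(u)+\delta_t-\eta\le m_p+\delta_t.$$

Hence $s\in S_t$, which proves (I1).

The tiles cover all pairs with $s\le t-2$. Taking $t'=t$ in (I1) and (I2) therefore shows that $R_t$ contains every minimizer of $V_t$. Now (9) gives (I3), and also

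$$V_t(r(t))\le F(t)+2\eta.\tag{11}$$

The output has at most $T$ segments. By (6), its penalized cost is at most $\widehat F(T)+\eta\le F(T)+2\eta$. Finally, step $t$ uses at most $1+2\sum_n|S_{n,t}|$ costs, and $|S_{n,t}|\le2n$. This gives the $O(T^2)$ bound. ∎

### 6.2 Proof of Theorem 4.2

We use two lemmas, both proved in Section 6.4.

**Lemma 6.2.** For each interval $I$, with probability at least $1-T^{-4}$,

$$\sup_\Theta\|\nabla L_I-E\nabla L_I\|+\Big\|\sum_{i\in I}\{H(z_i)-EH(z_i)\}\Big\|\lesssim\sqrt{|I|\ell}+\ell.$$

For the second lemma, fix a tile and put $a=\min A$ and $A_+=A\setminus\{0\}$. Fix a nonrandom closed ball $\mathcal B\subset\Theta$ and a nonrandom continuous function $Q$ on it. For $s\in A_+$, $0\le r<s$, $\vartheta\in\Theta$ and $\theta\in\mathcal B$, define

$$W(s,r,\vartheta,\theta)=F(r)+L_{r,s}(\vartheta)-L_{a,s}(\theta)+Q(\theta),$$

$$\Psi(s)=\min_{r,\vartheta,\theta}W(s,r,\vartheta,\theta),\qquad\Psi_*=\min_{s\in A_+}\Psi(s).$$

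Note that $\Psi(s)$ depends only on $z_1,\dots,z_s$. Put $c_1=1/(4K^2)$. Call $s$ a *$\delta$-contender* if some $(r,\vartheta,\theta)$ satisfies

$$W(s,r,\vartheta,\theta)\le\Psi_*+5\delta,\qquad\min\{s-r,n\}\,\|\vartheta-\theta\|^2\ge c_1.\tag{12}$$

**Lemma 6.3.** Let $\delta\ge n^{-1/2}$ and $x\ge\ell$. With probability at least $1-e^{-x}$, the number of $\delta$-contenders is $\lesssim x\ell^2\delta^2n$.

We will show that most margins are small, and that every candidate surviving a small margin is a contender.

**Step 1: regularity of the tiles.** Let $\mathcal E$ be the event that the bound of Lemma 6.2 holds for all intervals. Then $P(\mathcal E)\ge1-T^{-2}$, and we work on $\mathcal E$.

Take $n_0$ to be $\ell$ times a sufficiently large absolute power of $K$. Tiles with $n<n_0$ use $\lesssim T\ell$ costs in total, so consider $n\ge n_0$. By A3, $\lambda_G\ge n/(2K)$, and hence

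$$\varrho\le\rho:=5\sqrt{2K\ell/n}.$$

At the minimizer of $EL_G$, the expected gradient vanishes by A4, so $\|\nabla L_G\|\lesssim\sqrt{n\ell}$ there. By strong convexity, $\theta_G$ is at distance $\lesssim\sqrt{\ell/n}$ from this minimizer. By A4 and the choice of $n_0$,

$$\text{every point within }3\rho\text{ of }\theta_G\text{ lies in }\Theta,\text{ at distance at least }1/(2K)\text{ from the boundary.}\tag{13}$$

**Step 2: size of the margins.** Let $t^\dagger$ be the last $t'\in B$ with $M(t')\le F(t')+2\beta$. By (10), a nonempty list $S_t$ with $t\ne jn$ has parent $p\le t^\dagger$. If $t^\dagger$ does not exist, there are no such lists.

For each $w$, the intervals $[p,p+2w)$ belonging to the times $t$ with $w(t)=w$ are disjoint. Thus at most one of these times has $p\le t^\dagger<\max D(t)$. We call it exceptional.

Consider any other $t\ne jn$ with $S_t\ne\emptyset$, and let $w=w(t)$ and $t'\in D(t)$. Then $t'\le t^\dagger$. Let $s^\dagger$ attain $M(t^\dagger)$ and put $\theta^\dagger=\tilde\theta_{s^\dagger,t^\dagger}$. By (4),

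$$L_{p,t'}(\theta^\dagger)\le C(p,t')+4\beta.$$

By (8) and (13), we may move from $\theta^\dagger$ against the gradient by the distance $\zeta=(2K)^{-1}\sqrt{\ell/(w+\ell)}$ without leaving $\Theta$. Since $t'-p<2w$, smoothness gives

$$\zeta\|\nabla L_{p,t'}(\theta^\dagger)\|-Kw\zeta^2\le4\beta.$$

Thus $\|\nabla L_{p,t'}(\theta^\dagger)\|\lesssim\sqrt{\ell(w+\ell)}$. Replacing $\theta^\dagger$ by $\theta_G$ changes the gradient by at most $2Kw\rho\lesssim\sqrt{\ell w}$. Substitution in (7) yields

$$\delta_t\le\delta:=c_0\,\ell\sqrt{(w+\ell)/n}.\tag{14}$$

The constant $c_0\ge1$ may be enlarged in Step 4. We claim that, outside one further event of probability at most $T^{-2}$, all these lists satisfy

$$|S_t|\lesssim\ell^3\delta^2n.\tag{15}$$

This is trivial if $\delta>1/8$, so assume that $\delta\le1/8$.

**Step 3: the fit jumps at a surviving candidate.** Let $s\in S_t\setminus\{0\}$ and $r=r(s)$. Both tests have failed, and $2\eta\le\delta$. By (9)–(11),

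$$V_p(s)\le M(p)+2\delta,\qquad V_p(s)\le F(p)+2\beta,\tag{16}$$

$$V_s(r)\le F(s)+\delta,\qquad V_p(s)\le V_p(r)+3\delta.\tag{17}$$

To see the last inequality, suppose first that $V_p(r)\le F(p)+3\beta$. Then $V_p(s)\le m'_p+2\delta+\eta\le V_p(r)+2\delta+2\eta$. Otherwise it follows from (16).

Adding the two inequalities in (17) gives

$$C(r,p)-C(r,s)-C(s,p)\ge\beta-4\delta\ge1/2.$$

Put $\vartheta=\tilde\theta_{r,s}$ and $\theta=\tilde\theta_{s,p}$. Using each of them on the whole of $(r,p]$ shows that

$$L_{s,p}(\vartheta)-L_{s,p}(\theta)\ge1/2,\qquad L_{r,s}(\theta)-L_{r,s}(\vartheta)\ge1/2.$$

By (16), (8) and (13), $\theta$ is an interior point, so $\nabla L_{s,p}(\theta)=0$. As $p-s\le4n$, the first inequality gives $n\|\vartheta-\theta\|^2\ge1/(4K)$.

If $\vartheta$ is also interior, the second inequality gives $(s-r)\|\vartheta-\theta\|^2\ge1/K$. If it is on the boundary, then $\|\vartheta-\theta\|\ge1/(2K)$ by (13). In both cases, the second condition of (12) holds.

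**Step 4: removing the dependence on later data.** The value $V_p(s)$ depends on observations after $s$. We encode that dependence by a member of a small nonrandom family.

Choose $\theta_0\in(dT)^{-1}\mathbb Z^d$ within $\rho$ of $\theta_G$, and let $\mathcal B$ be the ball of radius $2\rho$ around $\theta_0$. It lies in $\Theta$ by (13), and it contains all the fits $\theta$ of Step 3.

Let $Q$ consist of the linear and quadratic Taylor terms of $L_{a,p}$ at $\theta_0$, with the entries of the gradient and Hessian rounded to integers. By A2, for $c_0$ large enough,

$$\sup_{\mathcal B}|L_{a,p}-L_{a,p}(\theta_0)-Q|\le\tfrac23nK(2\rho)^3+\sqrt d\,\rho+d\rho^2\le c_0\ell^{3/2}n^{-1/2}\le\delta.\tag{18}$$

On $\mathcal E$, the rounded entries have size $\lesssim T$. Hence $(\mathcal B,Q)$ belongs to a nonrandom family whose cardinality has logarithm $\lesssim\ell$.

Put $J=L_{a,p}(\theta_0)+2\beta$. Since $L_{u,p}=L_{a,p}-L_{a,u}$, inequality (18) gives, for every $u\in A_+$,

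$$\Psi(u)+J\ge V_p(u)-\delta\ge M(p)-\delta.$$

For $(s,r,\vartheta,\theta)$ as in Step 3, inequalities (16)–(18) give

$$W(s,r,\vartheta,\theta)+J\le V_s(r)+C(s,p)+\beta+\delta\le V_p(s)+2\delta\le M(p)+4\delta.$$

Thus every nonzero member of $S_t$ is a $\delta$-contender for this pair $(\mathcal B,Q)$.

Apply Lemma 6.3 to every tile, every $w$ and every member of the family. For a suitable $x\lesssim\ell$, the failure probabilities sum to at most $T^{-2}$. This proves (15).

**Step 5: summation.** The first list of a tile and its exceptional lists have total size $O(n\log T)$. For each $w<n$, there are at most $n/(2w)$ other lists. By (14) and (15), each has size $\lesssim\ell^5(w+\ell)$. Summing over powers of two $w$ gives $\lesssim n\ell^6$ per tile.

There are at most $T/n$ tiles for each of $O(\log T)$ values of $n$, so the total is $\lesssim T\ell^7$. The bound in expectation follows from the deterministic $O(T^2)$ bound. ∎

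### 6.3 Proof of Theorem 4.3

Take $\eta=T^{-\nu}$ and work on the event of Theorem 4.2. All anchors can be found by the ellipsoid method, and all margins from cumulative gradient sums, in total time $T(K\ell)^{O(1)}$. It remains to supply costs satisfying (6).

Choose $n_1\ge n_0$ such that $K\rho\le n^{-1/4}$ for all $n\ge n_1$. The least such choice is $\lesssim\ell^2$. Assign each pair $(s,t)$ with $s\le t-2$ to a tile containing it.

If $s=t-1$, or if the tile has $n<n_1$, minimize $L_{s,t}$ directly by the ellipsoid method. The segment has at most $4n_1$ observations, so this takes time $n_1(K\ell)^{O(1)}$.

If $n\ge n_1$, minimize over the ball of radius $\varrho$ around $\theta_G$. By (13), this minimum is at least $C(s,t)$. By (8), it equals $C(s,t)$ whenever $V_t(s)\le F(t)+3\beta$. It therefore suffices to compute it to accuracy $\eta/T$.

On this ball, A6 bounds the errors in value and gradient of the degree-$q$ Taylor polynomial of $L_{s,t}$ by

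$$4n(K\rho)^{q+1}\qquad\text{and}\qquad4n(q+1)K(K\rho)^q.$$

Here $K\le n\le T$. Both errors thus fall below any prescribed fixed power of $1/T$ for some $q=O(\log T/\log n_1)$.

The function $L_{s,t}$ is $4nK$-smooth and $n/(2K)$-strongly convex, and its gradient is $T^{O(1)}$ on $\mathcal E$. Projected gradient descent with step $1/(4nK)$ contracts distances by the factor $1-1/(8K^2)$. With the approximate gradients, the accumulated error is at most $8K^2$ times the error of one step. Hence $O(K^2\log T)$ steps attain the required accuracy.

The polynomial has $N=\binom{d+q}{d}$ coefficients. Cumulative sums of these coefficients, over the at most $4n$ observations of each tile, take time $TN(K\ell)^{O(1)}$ in total. Each cost evaluation then takes time $N(K\ell)^{O(1)}$. By Theorem 4.2, the whole algorithm takes time

$$T(K\ell)^{O(1)}(n_1+N).$$

For fixed $K$, choose the least $n_1$ and use $N\le(q+1)^d$. In general, increase $n_1$ to at least $\exp\sqrt{\log T\log(d+1)}$ and use $N\le(d+1)^q$. For quadratic losses, $q=2$ has no remainder. Theorem 4.1 gives the stated accuracy. ∎

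### 6.4 Proofs of the lemmas

*Proof of Lemma 6.2.* A $1/T$-net of $\Theta$ can be chosen with at most $(3KT)^d$ points, and the logarithm of this number is $\lesssim\ell$. Apply Bernstein's inequality for independent sub-exponential variables to each gradient coordinate at each net point, and to each entry of $\sum_IH(z_i)$. Then take a union bound. Passing from the net to $\Theta$ changes the centered gradient sum by at most $2K|I|/T\le2K$. ∎

The proof of Lemma 6.3 scans $A$ from left to right. Whenever a candidate comes close to the running minimum of $\Psi$, there is a comparable chance that this minimum is beaten by a clear margin. Such an overshoot rules out all earlier contenders. We need two elementary facts.

**Lemma 6.4.** Let $(\mathcal G_i)$ be a filtration, and let $N_i,O_i\in\mathcal G_i$ for at most $T$ consecutive indices $i$. Suppose that

$$P(O_i\mid\mathcal G_{i-1})\ge\pi P(N_i\mid\mathcal G_{i-1})-1/T.$$

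The probability that, from some index onward, no $O_i$ occurs while at least $k$ of the $N_i$ occur is at most $eT(1+\pi)^{-k}$.

*Proof.* The variable $(1+\pi1_{N_i})1_{O_i^c}$ has conditional expectation at most $1+1/T$. The product of these variables from a fixed index onward therefore has expectation at most $e$. Apply Markov's inequality and sum over starting indices. ∎

**Lemma 6.5.** For fixed $\vartheta\ne\theta$, put $\xi_i=l_i(\vartheta)-l_i(\theta)-E\{l_i(\vartheta)-l_i(\theta)\}$. There is a constant $c_2$ such that, for every nonempty interval $I$,

$$P\Big\{\sum_{i\in I}\xi_i\le-c_2\sqrt{|I|}\,\|\vartheta-\theta\|\Big\}\ge c_2.$$

*Proof.* Let $X=\sum_I\xi_i/\|\vartheta-\theta\|$ and $v=EX^2$. Applying A5 in both orders gives $v\ge|I|/K^3$. By A2 and independence, $EX^4\lesssim v^2$. Hölder's inequality then gives $E|X|\ge v^{3/2}(EX^4)^{-1/2}\gtrsim\sqrt v$.

Since $X$ is centered, its negative part has mean $E|X|/2$ and second moment at most $v$. The Paley–Zygmund inequality applied to this negative part proves the claim. ∎

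*Proof of Lemma 6.3.* Write $\mathcal F_s=\sigma(z_1,\dots,z_s)$. By Lemma 6.2, there is a constant $c_3$ such that, for an interval $I$ of length $h\ge\ell$, with probability at least $1-1/T$,

$$\Big|\sum_{i\in I}\xi_i\Big|\le c_3\sqrt{h\ell}\,\|\vartheta-\theta\|\qquad\text{simultaneously for all }\vartheta,\theta\in\Theta.\tag{19}$$

Choose $c_4\ge1$ so large that

$$\sqrt{c_1c_4/2}>10K,\qquad c_2\sqrt{c_1c_4}>40.\tag{20}$$

Let $h_0$ and $h_1$ be the least powers of two with

$$h_0\ge\ell\max\{1,(2c_3/c_2)^2\},\qquad h_1\ge c_4h_0\delta^2n.$$

Then $h_0\lesssim\ell$ and $h_0\le h_1\lesssim\ell\delta^2n$. If $h_1>n$, the lemma follows from $|A|\le2n$. Assume therefore that $h_1\le n$, which implies $1/h_0\ge c_4\delta^2$.

Put $\pi=\min\{1/K,c_2/h_0\}$. We classify contenders by the length $s-r$ in (12).

**Short preceding segments: $s-r<2h_0$.** For $s$ with $s,s+1\in A_+$, let $Z_s$ be the minimum of $W(s,r,\vartheta,\theta)$ subject to $\|\vartheta-\theta\|^2\ge c_1/(2h_0)$. A minimum over an empty set is $+\infty$. Define

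$$Y_s=\min\{\Psi(u):u\in A_+,\ u\le s\},$$

$$N_s=\{Z_s\le Y_s+5\delta\},\qquad O_s=\{\Psi(s+1)<Y_s-5\delta\}.$$

Condition on $\mathcal F_s$ and suppose that $N_s$ occurs. Extend a minimizer of $Z_s$ by one observation, which adds $l_{s+1}(\vartheta)-l_{s+1}(\theta)$ to $W$. By A5 and (20), with probability at least $1/K$ this lowers $W$ by at least

$$K^{-1}\sqrt{c_1/(2h_0)}\ge K^{-1}\sqrt{c_1c_4/2}\,\delta>10\delta.$$

Thus $P(O_s\mid\mathcal F_s)\ge\pi1_{N_s}$, and Lemma 6.4 applies with $\mathcal G_s=\mathcal F_{s+1}$.

If $s$ is a contender of this class, then $N_s$ occurs. Also $Y_{s'}\le\Psi_*+5\delta$ for all $s'\ge s$, so no $O_{s'}$ with $s'\ge s$ occurs. Except with probability $eT(1+\pi)^{-k}$, this class therefore has at most $k$ members, counting the last point of $A$.

**Long preceding segments: $s-r\ge2h_0$.** Assign the contender to the largest power of two $h\le\min\{(s-r)/2,h_1\}$. Then $h_0\le h\le h_1$. Either $h=h_1$ or $h>(s-r)/4$, so (12) gives

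$$h\|\vartheta-\theta\|^2\ge c_1h_1/(4n).\tag{21}$$

Fix $h$, and divide $A$ into cells $[ih,(i+1)h)$. This is possible because $h$ divides $n$. Set aside the first two cells. For each remaining cell $i$, let $Z_i$ be the minimum of $W$ over the nonrandom set specified by

$$s\in[ih,(i+1)h),\qquad r\le(i-1)h,\qquad\text{and (21)}.$$

Define

$$Y_i=\min\{\Psi(u):u\in A_+,\ u\le(i-1)h\},$$

$$N_i=\{Z_i\le Y_i+5\delta\},\qquad O_i=\{Z_i<Y_i-5\delta\}.$$

These events belong to $\mathcal F_{(i+1)h}$. We claim that

$$P(O_i\mid\mathcal F_{(i-1)h})\ge\pi P(N_i\mid\mathcal F_{(i-1)h})-1/T.\tag{22}$$

Condition on $\mathcal F_{(i-1)h}$. This fixes $Y_i$ and every $F(r)$ that appears in $Z_i$. The observations in $I=((i-1)h,ih]$ enter each feasible $W$ only through $L_I(\vartheta)-L_I(\theta)$.

Split $I$ into $h_0$ equal blocks. Choose one block uniformly at random, and replace its observations by independent copies with the same laws. The conditional law of the data is unchanged.

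Suppose that the original data satisfy $N_i$ and (19), and let $(s,r,\vartheta,\theta)$ attain $Z_i$. Put

$$g=\sqrt{h/h_0}\,\|\vartheta-\theta\|.$$

By (19) and the choice of $h_0$, at least one block has centered sum at least

$$-c_3\sqrt{h\ell}\,\|\vartheta-\theta\|/h_0\ge-c_2g/2.$$

Such a block is chosen with probability at least $1/h_0$. The new observations are independent of $(\vartheta,\theta)$. By Lemma 6.5, their centered sum is at most $-c_2g$ with probability at least $c_2$. In that case, by (20) and (21), $W(s,r,\vartheta,\theta)$ decreases by at least

$$c_2g/2\ge\frac{c_2}{4}\sqrt{c_1c_4}\,\delta>10\delta,$$

so the resampled data satisfy $O_i$. Event (19) is independent of $\mathcal F_{(i-1)h}$ and fails with probability at most $1/T$. This proves (22).

Lemma 6.4 now applies to the even cells and to the odd cells separately. If cell $i$ contains a contender assigned to $h$, then $r\le s-2h<(i-1)h$, so $N_i$ occurs. For every $i'\ge i+2$, we have

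$$Y_{i'}\le\Psi_*+5\delta\le Z_{i'}+5\delta,$$

so $O_{i'}$ does not occur. Except with probability $2eT(1+\pi)^{-k}$, the contenders assigned to $h$ therefore occupy at most $2k+2$ cells, counting the two set aside.

**Conclusion.** We have used Lemma 6.4 $O(\log T)$ times. Since $1/\pi\lesssim\ell$ and $x\ge\log T$, some $k\lesssim x\ell$ makes the total failure probability at most $e^{-x}$. Outside the failure event, the number of contenders is at most

$$k+(2k+2)\sum_{h=h_0,2h_0,\dots,h_1}h\ \lesssim\ x\ell h_1\ \lesssim\ x\ell^2\delta^2n.\qquad∎$$
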